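# Closing the Cycle: When Pseudo-Labels Carry a Classifier Across Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cycle self-training seeks a source classifier whose pseudo-labels are so informative that a second classifier, trained on pseudo-labeled target data, reproduces it on the source. We show that this is achievable for a binary hypothesis class exactly when its Littlestone dimension is finite. For such a class we learn, without target data, one accurate classifier that is recovered *exactly* from its pseudo-labels on every domain covering the source. The failure probability is exponentially small in the number $n$ of pseudo-labels. For every other class, including linear heads, any accurate method leaves a disagreement of $\Omega(1/n)$. The same boundary governs accumulated error under domain shift. When the Littlestone dimension is infinite, every self-training method reaches constant error after $O(n\log^3 n)$ rounds, on a sequence of domains that is fixed in advance and has density ratios arbitrarily close to one. Plain self-training is then optimal up to logarithmic factors, whereas finite dimension allows exponentially many rounds.

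## 1 Introduction

Self-training moves a classifier to a new domain by labeling inputs from that domain and retraining on them. Finitely many labels do not determine the classifier, so each transfer loses something, and repeated transfers compound the loss.

Liu, Wang and Long [1] proposed to prepare the classifier for this transfer. Their Cycle Self-Training (CST) pseudo-labels the target in a forward step and fits a new head to those labels in a reverse step. The model is then updated so that the new head works on the source. Their general guarantees bound the target error in terms of the cycle loss, but do not say how small that loss can be made. For one constructed pair of domains they prove much more: the two heads agree exactly, with probability $1-\xi$, after $O(\log(1/\xi))$ target examples [1, Theorem 4 and its proof]. We say that the cycle *closes* when this happens.

This leaves the premise of the method unsettled. Can a classifier be chosen so that its pseudo-labels carry it across domains without loss? If not, how much can any training scheme improve on plain self-training?

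In this work, we answer both questions for every binary class of finite VC dimension.

| Littlestone dimension | Best disagreement after one cycle | Rounds survivable under bounded shift |
|---|---|---|
| finite | $e^{-\Omega(n)}$ | $e^{\Omega(n)}$ |
| infinite | $\Theta(1/n)$ | $\tilde\Theta(n)$ |

The second row is attained with no preparation of the classifier. Training for the cycle therefore improves the worst-case rate either exponentially or essentially not at all, and online learnability decides which.

Our algorithm ranks classifiers once and selects an accurate one that outranks all its neighbors. Our lower bounds apply to arbitrary learners, which may be improper, share randomness, and hide messages in their pseudo-labels. The main construction displaces a decision boundary through a product of commutators controlled by secret-shared bits, so that comparisons between consecutive batches reveal almost nothing about the displacement.

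## 2 Preliminaries

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC dimension $1\le d<\infty$. We take $\mathcal X$ countable to avoid questions of measurability. Labels come from an unknown $f^*\in\mathcal H$. For a distribution $P$ on $\mathcal X$, write $d_P(g,g')=P(g\ne g')$ and $\mathrm{Err}_P(g)=d_P(g,f^*)$. A learner maps a labeled sample to an arbitrary binary function. All learners may share a random seed that is independent of the data.

The Littlestone dimension $L=\mathrm{Ldim}(\mathcal H)$ is the largest depth of a complete binary tree of inputs in which every root-to-leaf labeling is realized by $\mathcal H$. It is the optimal online mistake bound [2]. We set $\mathrm{Ldim}(\emptyset)=-1$. Thresholds on $\mathbb Q$ and halfspaces on $\mathbb Q^k$, $k\ge2$, have $L=\infty$.

**One cycle.** A forward learner turns $n_s$ labeled examples from the source $P$ into a classifier $f_s$. A reverse learner receives $n$ fresh inputs from the target $Q$, labeled by $f_s$, and returns $f_t$. The *cycle gap* is $d_P(f_s,f_t)$. This is the zero-one version of the quantity that [1, Appendix A.3.2] constrains to vanish. The representation shared by the two heads in [1] is treated here as part of $\mathcal H$.

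Fix $C>1$ and $\epsilon>0$. Let $\mathrm{Gap}(n)$ be the infimum of
$$\sup_{f^*,\ P\le CQ}\mathbb E\,d_P(f_s,f_t)$$
over all $n_s$ and all pairs of learners that guarantee $\mathbb E\,\mathrm{Err}_P(f_s)\le\epsilon$.

**Repeated self-training.** In round $r$, a learner receives $n$ fresh inputs from $D_r$, labeled by $f^{(r-1)}$, and returns $f^{(r)}$. Here $f^{(0)}=f^*$, and each round may use a different learner. The sequence has *$C$-bounded shift* if $D_1=P$ and $P/C\le D_r\le CP$ for all $r$. Let $\mathrm{Life}(n)$ be the supremum of those $T$ for which some learners guarantee $\mathbb E\,\mathrm{Err}_P(f^{(T)})\le\epsilon$ on every such sequence.

**Uniform convergence.** We use the relative VC inequalities [3, Theorem 5.1] in the following form. For a universal constant $c_0$, put
$$n(\alpha,\xi)=c_0\,\frac{d\log(2/\alpha)+\log(1/\xi)}{\alpha}.$$
Let $\widehat D$ be the empirical distribution of at least $n(\alpha,\xi)$ draws from $D$. With probability at least $1-\xi$, all pairs in a class of VC dimension $d$ satisfy
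$$d_D\le 2d_{\widehat D}+\alpha\qquad\text{and}\qquad d_{\widehat D}\le 2d_D+\alpha. \tag{1}$$

### 2.1 What Plain Self-Training Achieves

Let $f_s$ be any consistent member of $\mathcal H$. The one-inclusion learner [4] gives $\mathbb E\,d_Q(f_s,f_t)=O(d/n)$. Next, if every round returns a consistent member of $\mathcal H$, then (1) shows that each round moves the classifier by $O(Cd\log n/n)$ in expectation. For fixed $\mathcal H,C,\epsilon$, we obtain
$$\mathrm{Gap}(n)=O(1/n),\qquad \mathrm{Life}(n)=\Omega(n/\log n). \tag{2}$$

## 3 Approach

Assume $L<\infty$, and put $M=4(4L)^L$. Let $\overline{\mathcal H}$ consist of the functions that agree with some member of $\mathcal H$ on each set of at most $L+1$ points. This class has Littlestone dimension $L$ and VC dimension $d$, since a tree of depth $L+1$ or a set of size $d+1$ that it shatters would also be shattered by $\mathcal H$.

### 3.1 Ranking Classifiers

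Write $\mathcal H[g,U]=\{h\in\mathcal H:h=g\text{ on }U\}$. For $0\le j\le L+1$, define
$$\mathcal G_j=\{g:\ \mathrm{Ldim}(\mathcal H[g,U])\ge j\ \text{ whenever } |U|\le 2L+1-j\},\qquad \mathcal G=\bigcup_j\mathcal G_j .$$
Then $\mathcal H\subseteq\mathcal G_0$, $\mathcal G_{L+1}=\emptyset$, and $\mathcal G\subseteq\overline{\mathcal H}$. The *level* of $g\in\mathcal G$ is the largest $j$ with $g\in\mathcal G_j$.

The seed gives each member of $\mathcal G$ an independent uniform priority in $[0,1]$. We rank first by level and then by priority. Lemma 1 shows that $\mathcal G$ is countable and that the highest-ranked elements used below exist.

### 3.2 Ranked Cycle Self-Training

**Reverse step.** The reverse learner returns the highest-ranked classifier that fits the pseudo-labels. It can miss $f_s$ only by finding a higher-ranked classifier that makes the same predictions on the batch.

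**Forward step.** The forward learner therefore looks for a classifier with no higher-ranked neighbor. It raises its error tolerance in small increments until the winner stops changing.

> **Algorithm 1: Ranked Cycle Self-Training** (parameter $\sigma>0$)
>
> 1. For $i=0,1,\dots$, let $g_i$ be the highest-ranked $g\in\mathcal G$ with empirical source error at most $3i\sigma$.
> 2. Let $f_s=g_i$ for the first $i$ with $g_i=g_{i+1}$.
> 3. Label the target batch with $f_s$.
> 4. Let $f_t$ be the highest-ranked $g\in\mathcal G$ consistent with these labels.

Step 2 always terminates, at the latest when $3i\sigma\ge1$.

## 4 Theoretical Analysis

We first show that Algorithm 1 closes the cycle, and then that no algorithm can do so when $L=\infty$. The proofs of Theorems 1–4 are in Appendix A.

### 4.1 The Cycle Closes under Finite Littlestone Dimension

**Definition 1 (coverage).** $Q$ *$(\sigma,\tau)$-covers* $P$ if $d_Q(g,g')\le\tau$ implies $d_P(g,g')\le\sigma$ for all $g,g'\in\overline{\mathcal H}$.

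If $P\le CQ$, one can take $\tau=\sigma/C$. A pairwise transfer exponent $d_P^{\,\rho}\le Cd_Q$, in the spirit of [5], gives $\tau=\sigma^\rho/C$. Absolute continuity $P\ll Q$ alone gives some $\tau>0$. The definition also allows disjoint supports.

**Theorem 1.** *Suppose $L<\infty$, and let $\epsilon,\delta,\xi\in(0,1)$. Put $K=\lceil\log_2(M/\delta)\rceil$, and run Algorithm 1 with $\sigma=\epsilon/(20LK)$ and $n_s\ge n(\sigma,\xi)$. With probability at least $1-\xi$, the source sample has both of the following properties.*

*(a) With probability at least $1-\delta$ over the seed, $\mathrm{Err}_P(f_s)\le\epsilon$.*

*(b) For almost every seed, every $Q$ that $(\sigma,\tau)$-covers $P$, and every $n\ge n(\tau,\xi)$, we have $f_t=f_s$ with probability at least $1-\xi$ over the target batch.*

*With any fixed order inside the levels and $K=M$, the same holds with no seed and with $\delta=0$ in (a).*

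When $P\le CQ$, this requires $\tilde O\big(CL^2(d+\log(1/\xi))/\epsilon\big)$ pseudo-labels. If also $Q\le CP$, both classifiers have target error at most $C\epsilon$.

Even without coverage, iterating the reverse step rarely changes the classifier. In the next theorem the batches may alternate between two unrelated domains.

**Theorem 2.** *Suppose $L<\infty$. Fix $f^{(0)}\in\mathcal H$ and any $T$ finite batches. Obtain $f^{(r)}$ by applying step 4 to batch $r$, labeled by $f^{(r-1)}$. The expected number of rounds with $f^{(r)}\ne f^{(r-1)}$ is at most $(L+1)(1+\ln(TM))$.*

### 4.2 Hard Cases for Every Self-Training Method

**Theorem 3.** *Suppose $L=\infty$. For all $n_s,n$, all forward and reverse learners, and all $\zeta>0$, there are $f^*\in\mathcal H$ and $P=Q$ such that*
$$\mathbb E\,d_P(f_s,f_t)\ \ge\ \frac{1-2\,\mathbb E\,\mathrm{Err}_P(f_s)}{8n}-\zeta .$$

Since $P=Q$ and $n_s$ is arbitrary, an independent unlabeled target sample would not help the forward learner.

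A gap in each round need not add up: the errors might cancel, or later rounds might correct them. Our next theorem shows that under domain shift neither can be arranged.

**Theorem 4.** *Suppose $L=\infty$. Let $C>1$ and $\eta=\min\{1,(\ln C)/11\}$. There is $T_0=O\big(\eta^{-4}n\log^3(2n/\eta)\big)$ with the following property. For every $T\ge T_0$ and all learners, there are $f^*\in\mathcal H$ and a deterministic sequence $D_1,\dots,D_T$ of $C$-bounded shift such that*
$$\mathbb E\,\mathrm{Err}_P(f^{(T)})\ge\eta/80 .$$
*This remains true if each learner may also pass the next one a message from a finite alphabet fixed in advance.*

The shift is essential here. On one fixed distribution with small atoms, a threshold learner can round the observed fraction of zeros to a multiple of $\epsilon$ and output that empirical quantile. By concentration of empirical quantiles, the multiple then stays the same for exponentially many rounds.

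**Corollary 5.** *Fix $C>1$ and $0<\epsilon<\eta/80$.*

- *If $L<\infty$, then $\mathrm{Gap}(n)\le e^{-\Omega(n)}$ and $\mathrm{Life}(n)\ge e^{\Omega(n)}$.*
- *If $L=\infty$, then $\mathrm{Gap}(n)=\Theta(1/n)$ and $\Omega(n/\log n)\le\mathrm{Life}(n)\le O(n\log^3n)$.*

*Proof.* For $L<\infty$, apply Theorem 1 with accuracy $\epsilon/3$, $\delta=\epsilon/3$ and $\tau=\sigma/C$. Samples of size $n$ allow $\xi=e^{-\Omega(n)}$, and the expected gap is at most $2\xi$. For repeated self-training, use the forward learner in round one and the reverse learner afterwards. All $T$ classifiers coincide except with probability $T\xi$, and the final expected error is at most $2\epsilon/3+T\xi$. For $L=\infty$, combine (2) with Theorems 3 and 4. ∎

**Interpretation.** The exact recovery found in the hard case of [1] is available for every online-learnable class and for no other. Closure reflects how well the target covers the source, whereas target accuracy depends on coverage in the opposite direction. A closed cycle is therefore no certificate of correct pseudo-labels. If $f_s$ errs at $x$, Theorem 1 still closes the cycle on $Q=0.1P+0.9\delta_x$, where $f_s$ has error at least $0.9$.

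## 5 Related Work

**Cycles and self-training.** Testing a pseudo-label-trained model on the source goes back to circular and reverse validation [6, 7], and [1] made it a training objective. Analyses based on expansion [8, 9] bound the error of classifiers with small consistency loss. Kumar, Ma and Liang [10] analyze the error growth of a particular self-training rule under gradual shift.

**Accumulated error.** Chazelle and Wang [11] sustain iterated Bayesian learning by lengthening the training sessions. Work on model collapse [12] exhibits degradation for particular estimators. Dmitriev et al. [13] and Amin et al. [14] study learners that receive a mixture of true and model-generated labels. Theorem 4 concerns all learners and identifies bounded domain shift as a cause of nearly linear accumulation.

**Littlestone dimension and stability.** Finite Littlestone dimension characterizes private and globally stable learning [15, 16]. Replicable learners [17, 18] repeat their output when the distribution and labeling are unchanged. In a cycle, both change. Universal learning [19] also separates exponential from $1/n$ rates, with distribution-dependent constants. Our rates are uniform, which is possible because the forward learner chooses the labeling.

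We borrow several tools. The levels adapt the irreducibility method of Ghazi et al. [20] and Lyu [21], and Lemma 1 uses the nearly unanimous subsets of Malliaris and Shelah [22]. Random orders on hypotheses appear in [18]. The use of Ramsey's theorem follows [15]. Lemma 3 combines the infinite-repetition trick for homeomorphisms [23] with Barrington's idea of computing by commutators [24].

## 6 Conclusion

Pseudo-labels can carry an accurate classifier across domains without loss exactly when the class is online learnable. For other classes, no training scheme improves the worst-case order of the cycle gap, and an arbitrarily mild shift causes constant error after a nearly linear number of rounds. Better guarantees for unrestricted linear heads must therefore use further information, such as margins, soft labels or retained source labels.

## A Details in Section 4

### A.1 Proof of Theorem 1

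We first show that many classifiers of one level produce a classifier of a higher level.

**Lemma 1.**

*(a) If $F\subseteq\mathcal G_j$ has $M$ elements, there are a nonempty $F'\subseteq F$ and $g\in\mathcal G_{j+1}$ such that, at every input, at least a $1-\frac1{4L}$ fraction of $F'$ agrees with $g$.*

*(b) Among the members of $\mathcal G$ with prescribed values on a finite set, fewer than $M$ have the highest level.*

*(c) $\mathcal G$ is countable.*

*Proof.* We use the following observation.

> (∗) If two distinct members of $\mathcal G_j$ agree with $g$ on $U$, and $|U|\le2L-j$, then $\mathrm{Ldim}(\mathcal H[g,U])\ge j+1$.

Indeed, let the two members $g_1,g_2$ differ at $x$. The classes $\mathcal H[g_i,U\cup\{x\}]$ lie in $\mathcal H[g,U]$, have dimension at least $j$, and give $x$ opposite labels.

(a) Start from $F$. Whenever some input splits the current family into two parts, each of fraction greater than $1/(4L)$, keep a part of strictly smaller Littlestone dimension. Such a part exists by the definition of the dimension. Since $F\subseteq\overline{\mathcal H}$, this happens at most $L$ times, so the final family $F'$ has at least $M(4L)^{-L}=4$ members.

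Let $g$ be the majority vote of $F'$. It has the stated agreement property. If $|U|\le2L-j$, a union bound shows that at least half of $F'$ agrees with $g$ on all of $U$. By (∗), $g\in\mathcal G_{j+1}$.

(b) Given $M$ such members, (a) produces a function of higher level with the same prescribed values.

(c) If $g$ has level $j$, some $U$ with $|U|\le2L-j$ has $\mathrm{Ldim}(\mathcal H[g,U])\le j$. By (∗), the triple $(j,U,g|_U)$ determines $g$. ∎

A finite sample has finitely many labelings, so (b) shows that Algorithm 1 is well defined.

*Proof of Theorem 1.* Fix a source sample on which (1) holds for $\overline{\mathcal H}$ with $\alpha=\sigma$. This event has probability at least $1-\xi$.

**Accuracy.** The level $j(i)$ of $g_i$ does not depend on the seed. It is nondecreasing in $i$ and lies in $\{0,\dots,L\}$. Hence some $b\in\{0,\dots,L\}$ satisfies $j(2Kb)=j(2K(b+1))$. Call this level $j$.

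For $0\le i\le K$, let $F_i$ be the set of level-$j$ functions with empirical error at most $3\sigma(2Kb+i)$. These sets are nonempty and nested, and $g_{2Kb+i}$ is the top element of $F_i$.

We claim that $|F_K|<M$. Otherwise Lemma 1(a) gives a function of level greater than $j$, each of whose mistakes is shared by a $1-\frac1{4L}$ fraction of $F'$. Its empirical error is at most
$$\frac{3\sigma K(2b+1)}{1-1/(4L)}\le3\sigma K(2b+2),$$
because $2b+2\le4L$. This contradicts $j(2K(b+1))=j$.

Consequently, at most $\log_2M$ indices $i<K$ have $|F_{i+1}|>2|F_i|$. Conditionally on the order inside $F_i$, the top element of $F_{i+1}$ lies in $F_i$ with probability $|F_i|/|F_{i+1}|$. The probability that the winner changes at all $K$ steps is therefore at most $2^{-(K-\log_2M)}\le\delta$. With $K=M$, two consecutive sets coincide, so no randomness is needed.

If the winner does not change at every step, the algorithm stops at an index below $2Kb+K\le3LK$. Then (1) gives $\mathrm{Err}_P(f_s)\le18LK\sigma+\sigma\le\epsilon$.

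**Closure.** Whatever the seed, $f_s=g_i=g_{i+1}$ for some $i$. If $g\in\mathcal G$ has $d_P(g,f_s)\le\sigma$, then (1) gives $d_{\widehat P}(g,f_s)\le3\sigma$. So $g$ has empirical error at most $3(i+1)\sigma$ and does not outrank $g_{i+1}=f_s$.

With probability at least $1-\xi$, (1) holds on the target batch with $\alpha=\tau$. Then $d_Q(f_t,f_s)\le\tau$, and coverage gives $d_P(f_t,f_s)\le\sigma$. Thus $f_t$ does not outrank $f_s$. Since $f_s$ is a candidate in step 4, we conclude that $f_t=f_s$. ∎

### A.2 Proof of Theorem 2

Let $F_r$ be the set of highest-level consistent functions in round $r$. It is determined by $f^{(r-1)}$ and the batch, and $|F_r|<M$ by Lemma 1(b). The previous classifier is always consistent, so the rank never decreases. Hence $f^{(r)}$ is the top element of $F_1\cup\dots\cup F_r$.

Reveal priorities one at a time, as functions first appear in these sets. The next function to be revealed depends only on priorities already revealed, so each new priority is a fresh uniform variable. Every change of classifier is caused by a new priority that is the largest so far at its level.

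The $i$-th priority revealed at a level is such a record with probability at most $1/i$. Each of the $L+1$ levels has at most $TM$ revealed priorities. Summing gives the bound. ∎

### A.3 Reducing Learners to Comparisons

A *chain* is a sequence $x_1,\dots,x_N$ on which $\mathcal H$ realizes every threshold $x_j\mapsto\mathbb 1[j>i]$. Subsequences of chains are chains. By a theorem of Shelah, $L=\infty$ implies that there are chains of every length [15, Theorem 3].

Let $I$ be a finite index set, and let $Z(\mathbf x,\omega)\in\{0,1\}$ depend on $\mathbf x\in\mathcal X^I$ and the seed $\omega$. We say that $Z$ *separates* $\{i,j\}$ if, possibly after exchanging $i$ and $j$,
$$Z(\mathbf x,\omega)=\Gamma\big(\mu(\mathbf x_{-j},\omega),\ \mathbf x_{-i},\ \omega\big)$$
for a binary function $\Gamma$ and a *message* $\mu$ with finitely many possible values. Here $\mathbf x_{-i}$ omits coordinate $i$.

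**Lemma 2.** *Suppose $L=\infty$, and fix finitely many such functions $Z$. There are chains of even lengths $N\to\infty$, and functions $p_Z$ on the linear orders of $I$, with two properties.*

*(a) Uniformly over tuples $\mathbf x$ of distinct chain points, $\mathbb E_\omega Z(\mathbf x,\omega)-p_Z(\text{order of }\mathbf x)\to0$.*

*(b) If two orders differ only on pairs that $Z$ separates, then $p_Z$ has the same value on both.*

*Proof.* (a) Color each $|I|$-subset of a very long chain by the values $\mathbb E_\omega Z$, rounded to multiples of $1/N$, for all $Z$ and all assignments of its points to $I$. Ramsey's theorem gives a monochromatic chain of length $N$. Pass to a subsequence of even $N$ along which these finitely many values converge.

(b) Two orders are connected by adjacent transpositions of pairs on which they differ. So it suffices to transpose one adjacent separated pair $\{i,j\}$. Suppose that the two values of $p_Z$ differ by $4\gamma>0$, and let $\theta$ be their average.

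Place the other points at the two ends of the chain, in the required order. Let coordinates $i$ and $j$ take distinct positions $u$ and $v$ in the remaining middle part. If the message takes values in $[B]$, define the following elements of $L^2(\omega;\mathbb R^B)$:
$$A_u=\big(\mathbb 1[\mu=k]\big)_{k\in[B]},\qquad A'_v=\big(\Gamma(k,\mathbf x_{-i},\omega)\big)_{k\in[B]}.$$
Then $\mathbb E_\omega Z=\langle A_u,A'_v\rangle$, $\|A_u\|=1$ and $\|A'_v\|^2\le B$. For large $N$, the number $\langle A_u,A'_v\rangle-\theta$ has absolute value at least $\gamma$, and its sign records whether $u<v$.

Run the Perceptron on the vectors $(A'_v,1)$ for odd $v$, labeled by the threshold at an even $u$. It makes at most $2(B+1)/\gamma^2$ mistakes. But binary search forces $\log_2N-O(1)$ mistakes from any deterministic online learner of these thresholds. This is a contradiction for large $N$. ∎

In both remaining proofs, we send $u\in(0,1]$ to the chain point $x_{\lceil Nu\rceil}$. The source $P$ is the image of the uniform distribution. The truth $f^*$ is the middle threshold, so the label of $u$ is $\mathbb 1[u>1/2]$.

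For fixed distinct reals, $\mathbb E_\omega Z$ converges to the value of $p_Z$ at their order. By dominated convergence, we may compute with $p_Z$ and choose $N$ large at the end. Bounds on density ratios are preserved by this map.

### A.4 Proof of Theorem 3

Let $I$ index the source inputs, the target inputs, and one test input $x$. For each possible vector of source labels, apply Lemma 2 to the predictions $f_s(x)$ and $f_t(x)$. The first ignores the target inputs, so it separates every pair containing one. The second separates each source input from $x$, with the pseudo-labels as the message.

Draw the source and target samples uniformly from $(0,1]$. Let $\pi_s(v)$ and $\pi_t(v)$ be the limiting probabilities of predicting 1 at $v$. By Lemma 2(b), the function $\pi_s$ depends only on the source sample, and $\pi_t$ is constant between consecutive target points.

Put $\Delta=|\pi_s-\pi_t|$. The expected cycle gap has lower limit at least $\mathbb E\int_0^1\Delta$. The expected source error converges to a number $e$ satisfying
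$$\tfrac12-e=\mathbb E\int_0^{1/2}\big(\pi_s(v+\tfrac12)-\pi_s(v)\big)\,dv .$$
Let $a=1/(2n)$. Telescoping in $n$ steps of length $a$ gives
$$\tfrac12-e\le n\,\mathbb E\int_0^{1-a}|\pi_s(v+a)-\pi_s(v)|\,dv. \tag{3}$$

The interval $[v,v+a]$ contains no target point with probability $(1-a)^n\ge1/2$, independently of $\pi_s$. On this event, $|\pi_s(v+a)-\pi_s(v)|\le\Delta(v)+\Delta(v+a)$. The expectation in (3) is therefore at most $4\,\mathbb E\int_0^1\Delta$. It follows that $\mathbb E\int_0^1\Delta\ge(1-2e)/(8n)$, and a large $N$ completes the proof. ∎

### A.5 Proof of Theorem 4

Lemma 2 will show that the learners can compare only points in the same or consecutive batches. We construct two random sequences of domains for which these comparisons look alike, although one sequence moves a constant amount of mass across the decision boundary.

For an increasing homeomorphism $\phi$, define
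$$\|\phi\|=\sup_{u<v}\left|\ln\frac{\phi(v)-\phi(u)}{v-u}\right|.$$
Products denote composition. We have $\|\phi^{-1}\|=\|\phi\|$ and $\|\phi\psi\|\le\|\phi\|+\|\psi\|$. A map is *supported* on an interval if it is the identity outside that interval. For maps supported on intervals with disjoint interiors, the norm of the product is the largest of the norms.

The next lemma applies a local deformation according to the parity of $m$ bits, while each step depends on at most one bit.

**Lemma 3.** *Let $0<\eta\le1$ and $m\ge1$. Let $\beta$ be supported on an interval $I_0$ of length $2\ell$, with $\|\beta\|\le2\eta$. There are maps $a,\tilde c,\lambda$, supported on a concentric interval of length at most $42m\ell/\eta^2$, such that for all $s\in\{0,1\}^m$ the word*
$$W(s)=a\cdot\lambda^{s_1}\cdots\lambda^{s_m}\,\tilde c\,\lambda^{-s_m}\cdots\lambda^{-s_1}\cdot a^{-1}\cdot\lambda^{s_1}\cdots\lambda^{s_m}\,\tilde c^{-1}\lambda^{-s_m}\cdots\lambda^{-s_1}$$
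*equals $\beta$ if $\sum_is_i$ is odd, and equals the identity otherwise. The word has $4m+4$ letters, and every prefix has norm at most $10\eta$.*

*Proof.* **Writing $\beta$ as a commutator.** Let $\rho=2\ell/\eta$, and write $I_0=[z+\rho,z+\rho+2\ell]$. The concentric interval $J=[z,z+2\rho+2\ell]$ has length $b\le6\ell/\eta$.

Let $c$ be supported on $J$, with slope $1/(1+\eta)$ on $[z,z+\rho+2\ell]$ and slope $1+\eta$ on the rest of $J$. Then $\|c\|\le\eta$, and $c$ sends the right endpoint of $I_0$ to its left endpoint. So the intervals $c^k(I_0)$, $k\ge0$, have disjoint interiors and shrink to $z$.

Define $a=c^k\beta c^{-k}$ on $c^k(I_0)$ for every $k\ge0$, and let $a$ be the identity elsewhere. Each $c^k$ is affine on $I_0$, so $\|a\|\le2\eta$. The map $cac^{-1}$ is the identity on $I_0$ and agrees with $a$ elsewhere. Therefore
$$aca^{-1}c^{-1}=\beta .$$

**Controlling the commutator by a parity.** Let $\tilde c$ act as a translated copy of $c$ on each interval $J-kb$ with $k$ odd and $1\le k\le m$, and as the identity elsewhere.

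Let $\lambda$ be translation by $b$ on $\bigcup_{|k|\le m}(J+kb)$. Join it linearly to the identity over an interval of length $2mb/\eta$ on each side. Its slopes are $1$ and $1\pm\eta/(2m)$, so $\|\lambda\|\le\eta/m$. All three maps are supported on a concentric interval of length
$$(2m+1)b+4mb/\eta\le42m\ell/\eta^2 .$$

Put $j=\sum_is_i$ and $\hat c=\lambda^j\tilde c\lambda^{-j}$, so that $W(s)=a\hat ca^{-1}\hat c^{-1}$. The map $\hat c$ is $\tilde c$ translated by $jb$. It preserves $J$, where it acts as $c$ if $j$ is odd and as the identity if $j$ is even. Since $a$ is supported on $J$, the word equals $\beta$ in the first case and the identity in the second.

Finally, the norms of all the letters sum to at most $4\eta+2\eta+4m\cdot\eta/m=10\eta$. ∎

*Proof of Theorem 4.* Choose $m=O(\log(2n/\eta))$ so that $q=\lceil42m/\eta^2\rceil$ satisfies $2^m\ge16n^2q^2$. Put $R=8nq$ and $\ell=1/R$.

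**Step 1: what the learners can use.** Regard a test input $x$ as batch $T+1$. For each labeling of the first batch, apply Lemma 2 to $f^{(T)}(x)$.

This prediction separates any point of batch $r$ from any point of a batch $r'\ge r+2$. The message consists of the pseudo-labels of batch $r+1$, together with any side message sent by learner $r$. Hence the limiting probability of predicting 1 depends only on the first labels and on the orders of the unions of two consecutive batches.

**Step 2: a large deformation made of local ones.** Given integer heights $H(0),\dots,H(R)$, let $\Phi$ be the piecewise linear map with
$$\Phi(i\ell)=i\ell+\tfrac\eta2\,\ell\,H(i).$$
Begin with all heights zero. In stage $k=1,\dots,R/4$, raise by one every node $i$ with $R/4-|i-R/2|\ge k$. Perform each stage in $q$ *layers*, one for each residue of $i$ modulo $q$.

Adjacent heights always differ by at most one. All slopes therefore lie in $\{1,1\pm\eta/2\}$, and $\|\Phi\|\le\eta$ throughout. The final map $\Phi^*$ satisfies $\Phi^*(1/2)=1/2+\eta/8$.

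A layer replaces $\Phi$ by $\Phi\prod_i\beta_i$, where $\beta_i$ is supported on $[(i-1)\ell,(i+1)\ell]$ and $\|\beta_i\|\le2\eta$. Call each $\beta_i$ a *move*. There are at most $(R/4)(R/2)=8n^2q^2$ moves in total.

Apply Lemma 3 to every move. Its letters are supported on the *cell* of length $q\ell=1/(8n)$ centered at its node. The cells in one layer have disjoint interiors and lie inside $(0,1)$.

**Step 3: two worlds.** Give each move an independent string $s\in\{0,1\}^m$. In world 0 the string is uniform among those of even parity. In world 1 it is uniform among those of odd parity.

Execute the words of each layer in parallel, one letter per step. This defines maps $\chi_1,\dots,\chi_{T_0-1}$, where
$$T_0=1+(R/4)\,q\,(4m+4)=O(nm^3/\eta^4).$$
Let all later $\chi_r$ be the identity. Set $\Psi_1=\mathrm{id}$ and $\Psi_{r+1}=\Psi_r\chi_r$, and let $D_r$ be the image of the uniform distribution under $\Psi_r$.

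In both worlds, $\|\Psi_r\|\le\eta+10\eta\le\ln C$, so the shift is $C$-bounded. By Lemma 3, $\Psi_T=\mathrm{id}$ in world 0 and $\Psi_T=\Phi^*$ in world 1.

**Step 4: the worlds look alike.** Let $U_1,\dots,U_T$ be independent uniform $n$-samples, and let $V$ be another uniform point. Realize batch $r$ as $\Psi_r(U_r)$ and the test point as $\Psi_T(V)$. These points are almost surely distinct.

The joint order of batches $r$ and $r+1$ is that of $U_r$ and $\chi_r(U_{r+1})$. The first labels, and the joint order of batch $T$ and the test point, do not depend on the strings at all.

Each bit of a move is used at four steps. Call it *exposed* if, at one of those steps $r$, the sample $U_{r+1}$ meets the cell of the move. Given the $U_r$, all consecutive orders are functions of the exposed bits, and these functions are the same in both worlds.

A bit is exposed with probability at most $4n/(8n)=1/2$. Different bits of one move involve different batches, so all $m$ are exposed with probability at most $2^{-m}$. Let $E$ be the event that every move has an unexposed bit. Then
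$$\Pr[E]\ge1-8n^2q^2\,2^{-m}\ge\tfrac12 .$$

Under either parity, any proper subset of the bits of a string is uniform. So for fixed $V$ and fixed $U_1,\dots,U_T$ in $E$, the exposed bits have the same law in both worlds. By Step 1, the limiting probability of predicting 1 is also the same.

**Step 5: the correct answers differ.** The slope of $\Phi^*$ is at most $3/2$. For $V\in(1/2-\eta/12,\,1/2]$, the test label is therefore 0 in world 0 and 1 in world 1. Since $V$ is independent of $E$, the two limiting mistake probabilities sum to at least $\eta/24$.

The test point is uniform in world 0 and has density at most 2 in world 1. If $e_0,e_1$ are the limiting expected errors under $P$, it follows that $e_0+2e_1\ge\eta/24$. One of them is at least $\eta/72$.

For large $N$, the expected error in that world is at least $\eta/80$. By averaging, some fixed choice of the strings attains this bound. That choice fixes $D_1,\dots,D_T$ in advance. ∎

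## B Limitations and Future Directions

The results concern binary realizable problems, hard pseudo-labels and fresh batches. Algorithm 1 may output functions in $\overline{\mathcal H}\setminus\mathcal H$, and we make no claim about its running time or the optimality of the factor $L^2$. The lower bounds use Ramsey's theorem and hence very large input spaces, so they do not apply directly at a fixed numerical precision. Theorem 4 uses a changing sequence of domains and does not address alternation between two fixed ones. Removing its logarithmic factors, and closing the cycle efficiently for linear heads with a margin, are natural next steps.
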